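# The Exact Logarithmic Gap in Decentralized Optimization under Bandwidth Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** For nonconvex stochastic optimization on a bandwidth-constrained network of $n$ workers, Tyurin (2026a) proved that Grace SGD is optimal up to a factor $\log^{14}n$ among zero-respecting methods with oblivious sparsifiers. We show that in high dimension the exact worst-case factor is $\Theta(\log n/\log\log n)$. Our lower bound loses only a *branching number* of the contracted Gomory–Hu tree, and it is tight up to constants on stars, rings, tori and complete graphs. A new method, Cascade SGD, shows that the remaining loss is unavoidable: on deep trees it is faster than Grace SGD by a factor of order $\log n/\log\log n$.

## 1 Introduction

We study $n\ge2$ workers that jointly minimize a function $f:\mathbb R^d\to\mathbb R$, starting from $x^0=0$. They must return an $\varepsilon$-stationary point, that is, a random $\bar x$ with $\mathbb E\|\nabla f(\bar x)\|^2\le\varepsilon$. We use the homogeneous setting of Tyurin (2026a).

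**Assumption 1.1.** The gradient of $f$ is $L$-Lipschitz, and $f(0)-\inf f\le\Delta$.

**Assumption 1.2.** All workers use the same oracle, with an independent sample $\xi$ for each query. It satisfies $\mathbb E_\xi\nabla f(x;\xi)=\nabla f(x)$ and $\mathbb E_\xi\|\nabla f(x;\xi)-\nabla f(x)\|^2\le\sigma^2$.

**Assumption 1.3 (Computation and communication times).** A query of worker $i$ takes $h_i\in(0,\infty]$ seconds, and some $h_i$ is finite. The workers are the vertices of a connected graph $G=(V,E,b)$. Links come in opposite pairs, and link $(i,j)$ carries $b_{ij}=b_{ji}\in(0,\infty)$ coordinates per second. All other operations are free.

An *instance* is a function and an oracle satisfying Assumptions 1.1 and 1.2. Logarithms are binary, and
$$N:=L\Delta/\varepsilon,\qquad \omega:=\sigma^2/\varepsilon .$$

### 1.1 Known results

**Grace SGD.** Up to a constant, the time that a set $S$ of workers needs to collect a batch of $\max\{\omega,1\}$ gradients is
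$$H(S):=\min_{\emptyset\ne S'\subseteq S}\frac{|S'|+\omega}{\sum_{i\in S'}1/h_i}.$$

A Gomory–Hu tree of $G$ is a weighted tree on $V$ with the following property. Deleting any edge $\{i,j\}$ splits $V$ into a minimum $i$–$j$ cut of $G$, and the bandwidth of this cut in one direction equals the weight of the edge. Such a tree always exists (Gomory and Hu, 1961).

Let $\bar w_1\le\dots\le\bar w_{n-1}$ be its weights, and put $\bar w_n=\infty$. Let $S_{k,1},\dots,S_{k,k}$ be the components left after deleting the $k-1$ lightest edges. Theorem 1.5 of Tyurin (2026a) bounds the time of Grace SGD by $O(T_{\rm Grace})$, where
$$T_{\rm Grace}:=\tau_*N,\qquad \tau_*:=\min_{k\in[n]}\Big(\frac d{\bar w_k}+\min_{p\in[k]}H(S_{k,p})\Big).\tag{1}$$
That bound omits the time to fill a pipeline, which does not grow with $d$.

**The previous lower bound.** Theorem 3.2 of the same paper gives the lower bound $\Omega(T_{\rm Grace}/\log^{14}n)$ when $N\gtrsim\log^{10}n$ and $d\gtrsim N/\log^3n$. The author conjectures that the exponent can be lowered to $6$ and leaves open whether the logarithm can be removed.

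**Main problem:** *by what factor can Grace SGD be beaten, and on which networks?*

### 1.2 Contributions

Our results concern *admissible* algorithms, which are zero-respecting and send obliviously chosen coordinates (Definition 3.1). An admissible algorithm is *clocked* if its transmission times are also oblivious. We write $G_t$ for the set of points supported on coordinates that at least one worker has discovered by time $t$.

♠ Our first result is a lower bound that adapts to the graph. Contract all Gomory–Hu edges heavier than $2d/\tau_*$ and choose any root. We call the result the *bottleneck tree*.

The *branching number* of a rooted tree is the largest $k\ge2$ for which it contains a subdivision of the complete $k$-ary tree of depth $k$, directed away from the root. It equals $1$ if there is no such $k$. Let $\kappa$ be the branching number of the bottleneck tree. Since $\kappa^\kappa\le n$, we have $\kappa=O(\log n/\log\log n)$.

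**Theorem 1.4 (Lower Bound).** *There are universal constants $c_1\ge1$ and $c_2>0$ with the following property. In each of the two cases below, under Assumption 1.3, every admissible algorithm has an instance on which*
$$\mathbb E\Big[\inf_{y\in G_t}\|\nabla f(y)\|^2\Big]>\varepsilon.\tag{2}$$

*(i) Inequality (2) holds for all $t\le c_2T_{\rm Grace}/\kappa$, provided that*
$$N\ge c_1\log n\quad\text{and}\quad d\ge|E|\,N\log n.\tag{3}$$
*For clocked algorithms, the second condition can be replaced by $d\ge N\log^2n$.*

*(ii) Inequality (2) holds for all $t\le c_2\,\tau_*\min\{N,d/\log n\}/\log n$, provided that $\min\{N,d/\log n\}\ge c_1\log n$.*

Part (ii) loses a single logarithm once $d\ge N\log n$. Under the hypotheses of the previous lower bound it loses at most $\log^5n$, which is already below the conjectured $\log^6 n$.

♣ Our second result is a method that turns branching into speed.

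**Theorem 1.5 (Upper Bound).** *Let Assumptions 1.1–1.3 hold, and let $D\ge2$ be an integer with $N\ge D$ and $d\ge nD^2$. Suppose that $G$ contains a subdivision of the complete $D^{12}$-ary tree of depth $D$, whose links have bandwidth at least $b$. Suppose that the vertices of the unsubdivided tree have $h_i\le h$. Then Cascade SGD (Algorithm 1) is admissible and clocked, and it returns an $\varepsilon$-stationary point in*
$$O\left(\Big[\frac1D\Big(\frac db+\frac{h\sigma^2}{\varepsilon}\Big)+h\Big]\frac{L\Delta}{\varepsilon}\right)\tag{4}$$
*seconds.*

♦ The two theorems match. Let $T_{\rm opt}$ be the infimum of the times within which some admissible algorithm returns an $\varepsilon$-stationary point on every instance.

**Corollary 1.6 (Exact gap).** *Over all networks with $n$ workers and all parameters satisfying (3),*
$$\sup\frac{T_{\rm Grace}}{T_{\rm opt}}=\Theta\Big(\frac{\log n}{\log\log n}\Big)\qquad(n\to\infty).$$
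*This order is attained on trees with equal bandwidths and equal computation times.*

♥ In Section 4 we remove all logarithms for the standard topologies. We also determine the families of equal-bandwidth trees on which (1) is optimal up to a constant.

The arity $D^{12}$ makes Theorem 1.5 an asymptotic separation rather than a practical method. We do not determine $T_{\rm opt}$ up to a constant on every individual graph.

## 2 Cascade SGD: A New Algorithm for Deep Trees

Call the vertices of the unsubdivided tree *nodes*. The remaining vertices only forward messages. Leaves have height $0$, the root $o$ has height $D$, and $V_k$ is the set of nodes of height at least $k$.

**Many steps per broadcast.** Suppose that all nodes of $V_k$ know the iterate $x^k$. A node of $V_{k+1}$ can assemble a full gradient estimate from messages of only about $d/D$ coordinates, because different children send different coordinates. Each step loses one layer of the tree, so one full broadcast can pay for $D$ steps.

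**Exact agreement.** Different nodes obtain different estimates. On a nonconvex function the resulting discrepancies can grow exponentially over $D$ steps, so we eliminate them after every step. The nodes round their estimates to a common random grid. The rounded vectors then usually differ in few places, and short error-correcting messages repair the differences.

Fix a prime $P\in(d,2d]$. For $0\le m\le d$ and $y\in\mathbb Z^d$, define the syndrome
$$\operatorname{syn}_m(y):=\Big(\sum_{j=1}^dj^{\,l}y_j\bmod P\Big)_{l=0}^{m-1}\in\{0,\dots,P-1\}^m.$$
Each entry has $O(\log d)$ bits. To *decode a syndrome against* $q\in\mathbb Z^d$, return the integer vector $\hat y$ that has this syndrome and satisfies $\|\hat y-q\|_1\le m/2$. If there is none, return $q$.

There is at most one such vector. Two distinct candidates would differ in at most $m$ coordinates, each by at most $m<P$. This is impossible because any $m$ columns of the Vandermonde matrix $(j^{\,l})$ are independent modulo $P$.

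We write $\wedge$ for the coordinatewise minimum in the order $0\prec1\prec-1\prec2\prec-2\prec\cdots$. The parameters are
$$\rho=12D^2+1,\qquad a=\lfloor D^{11}/\rho\rfloor\ge D^9/26,\qquad B=\max\{1,\lceil2^{20}D^8\omega/a\rceil\}.$$
Split $[d]$ into $D$ segments of size at most $\lceil d/D\rceil$. Every non-leaf node assigns $\rho$ teams of $a$ children to each segment. All teams are disjoint, which is possible because $D\rho a\le D^{12}$. The random choices below are independent and come from a shared seed.

**Algorithm 1 (Cascade SGD).** Run $\lceil8N/D\rceil$ epochs. In each epoch, let $x^0$ denote the point that all nodes share at its start. Perform lines 1–5 for $k=0,\dots,D-1$, and then lines 6–7.

1. **Estimate.** For every $v\in V_{k+1}$, each assigned child averages $B$ stochastic gradients at its copy of $x^k$ and sends its segment to $v$. In each coordinate, $v$ takes the median of the $\rho$ team averages. This gives $g_v\in\mathbb R^d$.

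2. **Choose message positions.** Draw a uniform set $R\subseteq[d]$ of size $\lceil d/D^2\rceil$. Let $A=\operatorname{supp}g_o$. The root sends the indicator of $A$, restricted to $R$, to all of $V_{k+1}$. Put $m=|R\cap A|$.

3. **Round.** Draw $\vartheta$ uniformly from $[0,1/2]$. Each $v\in V_{k+1}$ computes, coordinatewise,
$$q_v=\operatorname{sign}(g_v)\big\lfloor|g_v|/\eta+\vartheta\big\rfloor,\qquad \eta=\frac1{4D}\sqrt{\frac{\varepsilon}{m+1}}.$$

4. **Reconcile.** Every message in this line has index set $R$. It carries a syndrome in the $m$ positions $R\cap A$ and zeros elsewhere. A receiver decodes against its own rounded vector, and a hat marks the decoded vector.
   - Going up, $v$ sets $y_v=q_v\wedge\bigwedge_u\hat y_u$, where $u$ ranges over its children in $V_{k+1}$. It sends $\operatorname{syn}_m(y_v)$ to its parent.
   - Going down, the root sets $z_o=y_o$. Each $v$ sends $\operatorname{syn}_m(z_v)$ to its children $u\in V_{k+1}$, which set $z_u=\hat z_v\wedge q_u$.

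5. **Update.** Each $v\in V_{k+1}$ sets $x_v^{k+1}=x_v^k-\eta z_v/L$.

6. **Verify.** Draw $\alpha_k,\beta_k$ uniformly from $[0,1]$ for each $k$. Each non-root node $u$ sends the full vector $\sum_k(\alpha_ky_u^k+\beta_kz_u^k)$ to its parent $v$, where the sum is over the steps with $u\in V_{k+1}$. The parent compares it with $\sum_k(\alpha_k\hat y_u^k+\beta_kz_v^k)$, summed over the same steps. A node that finds a mismatch sets an alarm bit in every coordinate it has discovered. The coordinatewise OR of these bits is streamed to the root.

7. **Broadcast.** If there is no alarm, the root *accepts* the epoch and broadcasts $x_o^D$. Otherwise it broadcasts $x^0$.

At the end, the root picks an epoch and $k\in\{0,\dots,D-1\}$ uniformly. It returns $x_o^k$ if that epoch was accepted, and the epoch's $x^0$ otherwise.

## 3 Lower Bound in the Homogeneous Setting

A worker *holds*, or has discovered, a coordinate once an oracle answer or a message has given it a nonzero value there.

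**Definition 3.1.** An algorithm with a shared random seed, independent of the instance and the oracle samples, is *admissible* if it obeys three rules.

- **(P1)** A worker makes one query at a time. Its query points and output are supported on coordinates it holds.
- **(P2)** Link $(i,j)$ carries one (index, value) pair at a time, and each pair takes $1/b_{ij}$ seconds. The value is fixed when transmission starts. It is zero unless $i$ holds the index.
- **(P3)** The sequence of indices on each link is determined by the seed.

Values, query points and waiting times may depend on the seed and the local history in any measurable way. The algorithm is *clocked* if the seed also determines when transmissions start.

These rules allow local steps, full vectors, Rand$K$, Perm$K$, interleaving and in-network aggregation. They formalize the protocol and Assumption G.1 of Tyurin (2026a). That assumption is stated for each worker's compressor calls, while the proof there applies it to the streams of indices crossing a cut. Rule (P3) imposes it on the links directly, and our comparisons refer to this reading. Some such rule is needed, since a worker that chose a destination after seeing an index could divert useless indices to a fast link and imitate Top$K$.

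**Definition 3.2.** Let $\mathcal H$ be a rooted tree whose nodes, called *groups*, partition $V$. Let $U(S)$ be the union of a group $S$ and its descendants. We call $\mathcal H$ a *$\tau$-hierarchy* if every group satisfies
$$H(S)\ge\tau\qquad\text{and}\qquad\sum_{(i,j)\in E:\ i\in U(S),\,j\notin U(S)}b_{ij}\le\frac d\tau .$$
For $q\ge2$, the *rank* $r_q(S)$ is the largest depth of a subdivided complete $q$-ary tree, directed away from the root, inside the subtree of $S$. We write $r_q(\mathcal H)$ for the rank of the root.

The rank of a group is at least the rank of each child. It is at least $r+1$ if $q$ children have rank at least $r$. Also, $q^{r_q(\mathcal H)}\le n$.

**Theorem 3.3 (Lower Bound for a Hierarchy).** *Let $\mathcal H$ be a $\tau$-hierarchy, let $M\ge1$ be an integer, and consider an admissible algorithm. Put $\Lambda=M^{2|E|}$, or $\Lambda=M$ if the algorithm is clocked. Define*
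$$J=M+r_{2M}(\mathcal H),\qquad K=\lceil16M\log(12nJ\Lambda)\rceil,\qquad T=\min\Big\{\Big\lfloor\frac N{25704}\Big\rfloor,\Big\lfloor\frac d{2K}\Big\rfloor\Big\}.$$
*If $T>J$, then some instance satisfies (2) for all $t\le2^{-16}\,\tau T/J$.*

Appendix B proves this theorem and derives Theorem 1.4 from it.

## 4 Examples with Different Graph Structures

**Example: standard topologies.** Choose a worker $i_0$ and compare the total bandwidth at the other workers with the global minimum cut:
$$\chi:=\max_{i\ne i_0}\frac{\sum_jb_{ij}}{\bar w_1}\ge1 .$$

**Corollary 4.1.** *If $N\ge c_1$ and $d\ge N\log n$, then $T_{\rm opt}=\Omega(T_{\rm Grace}/\chi)$.*

*Proof.* The single group $V$ is a $\tau_0$-hierarchy with $\tau_0=H(V)$. The star of singletons rooted at $\{i_0\}$ is a $\tau_1$-hierarchy with $\tau_1=\min\{d/(\chi\bar w_1),\min_iH(\{i\})\}$. Taking $k=1$ and $k=n$ in (1) gives $\tau_*\le\tau_0+\chi\tau_1$.

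Apply Theorem 3.3 with $M=1$ to the hierarchy with the larger parameter. Then $J\le2$ and $K=O(\log n)$, so $T=\Omega(N)$ and $T>J$ when $c_1$ is large enough. ∎

With equal bandwidths, $\chi=1$ for rings, tori, complete graphs, and stars centered at $i_0$. Thus (1) is optimal up to a universal constant on these graphs, for arbitrary $h_i$. On any graph with equal bandwidths, $\chi$ is at most the maximum degree.

**Example: trees.** On trees, the branching number decides whether a constant factor is possible.

**Corollary 4.2.** *Let $G$ be a rooted tree with equal bandwidths and branching number $\kappa(G)$. Consider the supremum of $T_{\rm Grace}/T_{\rm opt}$ over all computation times and all parameters satisfying (3). It is $O(\kappa(G))$, and it is $\Omega(\kappa(G)^{1/12})$ if $\kappa(G)\ge2^{12}$. Hence it is bounded on a family of such trees if and only if $\kappa(G)$ is bounded.*

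The proof is in Appendix A.2.

## 5 Related Work

**Lower bounds.** Our hard function descends from the chain of Carmon et al. (2020), and our oracle from the Bernoulli oracle of Arjevani et al. (2022). Tyurin (2026b) required several coordinates for each advance and introduced a one-sided penalty. On stars, that construction loses factors $\log^4n$ and $\log^6n$. We instead average over a block and mask its entries independently, which makes all constants independent of the block size.

The random placement of coordinates and the contracted Gomory–Hu tree come from Tyurin (2026a). The rank $r_2$ is the Horton–Strahler number minus one, and it is closely related to the leaf-branch peeling in that paper.

**Compression.** Splitting coordinates among senders follows Perm$K$ (Szlendak et al., 2022). Begunov and Tyurin (2026) beat the centralized lower bound when an additional structural constant of $f$ is small. Theorem 1.5 needs no such condition.

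**Agreement.** Rounding to a shared random grid is standard in replicable learning (Impagliazzo et al., 2022), and Hopkins et al. (2024) combine it with the classical median of means. Recovering a vector from its syndrome and a nearby vector is the secure sketch of Dodis et al. (2008). Davies et al. (2021) decode against the receiver's own vector in distributed mean estimation. Line 6 is a Freivalds-type random linear test. Our contribution on this side is to combine these tools so that several SGD steps share one broadcast while (P1)–(P3) hold.

## A Upper Bounds

### A.1 Proof of Theorem 1.5

Call step $k$ *clean* if $\hat y_u=y_u$ and $z_u=z_v$ for every $u\in V_{k+1}$ with parent $v$. In a clean step, every $z_v$ equals
$$\bar z:=\bigwedge_{v\in V_{k+1}}q_v .$$
Let $I_k$ be the indicator that steps $0,\dots,k-1$ of the epoch are clean. If $I_k=1$, all nodes of $V_k$ share the iterate $x^k:=x_o^k$.

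**Lemma A.1.** *Conditionally on any history before step $k$ with $I_k=1$,*
$$\mathbb E\|\eta\bar z-\nabla f(x^k)\|^2\le\frac\varepsilon4,\qquad \mathbb P(\text{step }k\text{ is not clean})\le\frac1{2D^2}.$$

*Proof.* Put $\mu=\nabla f(x^k)$ and $e_j=\max_{v\in V_{k+1}}|g_{v,j}-\mu_j|$.

**(Estimation error).** Let $\varsigma_j^2$ be the variance of a team average in coordinate $j$. Then
$$\sum_j\varsigma_j^2\le\frac{\sigma^2}{aB}\le2^{-20}D^{-8}\varepsilon .$$
A median deviates from $\mu_j$ by more than $t\varsigma_j$ only if more than half of the teams do. By Chebyshev's inequality, for $t\ge1$ this has probability at most $2^\rho t^{-\rho}$. There are at most $2D^{12D}\le2^\rho$ nodes, so
$$\mathbb Ee_j^2\le\varsigma_j^2\Big(16+\int_4^\infty2t\,(4/t)^\rho\,dt\Big)\le17\varsigma_j^2 .$$
With $\delta:=2^{-7}D^{-4}$, this gives
$$\mathbb E\|e\|^2\le\delta^2\varepsilon.\tag{5}$$

**(Number of positions).** Condition on all the $g_v$, so that $m$ is hypergeometric. The identity $\frac{|A|+1}{m+1}\binom{|A|}m=\binom{|A|+1}{m+1}$ and Vandermonde's convolution give
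$$\mathbb E_R\frac{|A|}{m+1}\le\frac{\binom{d+1}{|R|+1}}{\binom d{|R|}}=\frac{d+1}{|R|+1}\le D^2.\tag{6}$$

**(Accuracy).** For $j\in A$, we have $\bar z_j=q_{v,j}$ for some $v$, so $|\eta\bar z_j-\mu_j|\le\eta+e_j$. For $j\notin A$, both $g_{o,j}$ and $\bar z_j$ vanish, so the error is $|\mu_j|\le e_j$. By (5) and (6),
$$\mathbb E\|\eta\bar z-\mu\|^2\le2\,\mathbb E\|e\|^2+2\,\mathbb E[\eta^2|A|]\le2\delta^2\varepsilon+\varepsilon/8\le\varepsilon/4 .$$

**(Agreement).** Let $W_j=\max_vq_{v,j}-\min_vq_{v,j}$ and $W=\sum_jW_j$. Any vector formed from the $q_v$ using $\wedge$ lies within $\ell_1$-distance $W$ of every $q_v$. If $W\le m/2$, induction along the two passes shows that every decoding is correct. Since $\bar z\wedge q_u=\bar z$, the step is then clean.

The rounding map is nondecreasing, with unit jumps at the points $\pm\eta(l-\vartheta)$ for integers $l\ge1$. Given the $g_v$ and $R$, each jump is uniform on an interval of length $\eta/2$, and these intervals are disjoint. Counting the jumps in $[\mu_j-e_j,\mu_j+e_j]$ gives $\mathbb E_\vartheta W_j\le4e_j/\eta$.

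If $j\notin A$, then $|g_{v,j}|\le2e_j$ for all $v$, so $W_j=0$ unless $4e_j/\eta\ge1$. Therefore
$$\mathbb E_\vartheta W\le\frac{4\sqrt{|A|}\,\|e\|}\eta+\frac{16\|e\|^2}{\eta^2}.$$
As $W$ is an integer, $W>m/2$ implies $2W\ge m+1$. Markov's inequality, the Cauchy–Schwarz inequality, (5) and (6) yield
$$\mathbb P\Big(W>\frac m2\Big)\le\mathbb E\Big[32D\sqrt{\tfrac{|A|}{m+1}}\,\frac{\|e\|}{\sqrt\varepsilon}+512D^2\frac{\|e\|^2}\varepsilon\Big]\le32D^2\delta+512D^2\delta^2\le\frac1{2D^2}.\qquad∎$$

*Proof of Theorem 1.5.*

**(Admissibility).** If $g_{v,j}\ne0$, then $v$ received a nonzero value in coordinate $j$. The vectors $y_v$ and $z_v$ are supported in $\operatorname{supp}q_v\subseteq\operatorname{supp}g_v$, even when decoding fails. Hence the iterates and the verification messages use only held coordinates. After line 2, all participating nodes hold $R\cap A$, so they may write syndromes there.

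All index sets are fixed or drawn from the seed. Allotting each operation its worst-case duration makes the algorithm clocked.

**(Verification).** The coefficients in line 6 are independent of the vectors being compared. Almost surely, therefore, some node finds a mismatch exactly when some step is not clean.

A node $v$ that finds a mismatch holds at least one coordinate. Otherwise it would have received only zeros, so $m=0$ and $q_v=0$ in each of its steps, and both compared sums would vanish. Its alarm is thus nonzero and reaches the root. It follows that, almost surely, the epoch is accepted exactly when $I_D=1$. By Lemma A.1, the probability of rejection given the earlier epochs is at most $1/(2D)$.

**(Iteration rate).** Write $\Gamma_k=\|\nabla f(x^k)\|^2$. On the event $I_D=1$, smoothness gives
$$f(x^{k+1})\le f(x^k)-\frac{\Gamma_k}{2L}+\frac{\|\eta\bar z-\nabla f(x^k)\|^2}{2L}.$$
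A rejected epoch leaves the point unchanged. Let $x^+$ be the broadcast point. Using $I_D\le I_k$ and Lemma A.1,
$$\sum_{k<D}\mathbb E[I_D\Gamma_k]\le2L\,\mathbb E[f(x^0)-f(x^+)]+\frac{D\varepsilon}4.\tag{7}$$
The bound on the rejection probability also gives $D\,\mathbb E[(1-I_D)\Gamma_0]\le\mathbb E[I_D\Gamma_0]$. Summing (7) over the $n_e=\lceil8N/D\rceil$ epochs, the output satisfies
$$\mathbb E\|\nabla f(\bar x)\|^2\le\frac2{n_eD}\sum_{\rm epochs}\sum_{k<D}\mathbb E[I_D\Gamma_k]\le\frac{4L\Delta}{n_eD}+\frac\varepsilon2\le\varepsilon .$$

**(Time complexity).** Streaming $\ell$ pairs along a subdivided edge takes at most $(\ell+n)/b$ seconds, and distinct edges use distinct links. Recall that $n\le d/D^2$.

- Line 1 takes $hB+O(d/(bD))$ seconds, and $B=O(1+\omega/D)$.
- Lines 2 and 4 make three passes through at most $D$ layers, at $O(d/(bD^2))$ seconds per layer.
- Lines 6 and 7 are streamed coordinate by coordinate and take $O(d/b)$ seconds.

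An epoch thus takes $O(d/b+h\omega+hD)$ seconds. Since $N\ge D$, there are $O(N/D)$ epochs, which proves (4). ∎

### A.2 Proof of Corollaries 1.6 and 4.2

Both upper bounds on $T_{\rm Grace}/T_{\rm opt}$ follow from Theorem 1.4(i), because an output produced by time $t$ lies in $G_t$. For Corollary 4.2, note that a tree is its own Gomory–Hu tree. With equal bandwidths, its bottleneck tree is therefore $G$ or a single node.

For the converse, let $G$ be a tree with all bandwidths equal to $b$ that contains a subdivided complete $D^{12}$-ary tree of depth $D\ge2$. Take $\omega=D$ and $h_i=h=d/(bD)$. Then
$$\tau_*\ge\min\{d/b,\ h(1+\omega)\}=d/b .$$
Since $D\le\log n$ and $|E|\ge n$, condition (3) implies $N\ge D$ and $d\ge nD^2$. Theorem 1.5 gives
$$T_{\rm opt}=O\Big(\frac{dN}{bD}\Big)=O\Big(\frac{T_{\rm Grace}}D\Big).$$

For Corollary 4.2, take $D=\lfloor\kappa(G)^{1/12}\rfloor$. For Corollary 1.6, take the largest $D$ with $2D^{12D}\le n$, so that $D=\Theta(\log n/\log\log n)$. Use the complete $D^{12}$-ary tree of depth $D$ and attach the unused workers to its root. ∎

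## B Lower Bounds

### B.1 Proof sketch

The hard function is a chain of blocks. A group must hold a quarter of one block to query the next. In a time window of length $2^{-14}\tau$, a group obtains only a small part of a new block from its own queries and from outside its subtree. The rest must come from its children.

We divide the window into $M$ slots. Within one slot, each child supplies so little that at least $2M$ children are needed. Every advance therefore uses up either a slot or a unit of the rank $r_{2M}$. This leaves room for fewer than $M+r_{2M}$ advances per window.

### B.2 Full proof of Theorem 3.3

**(Step 1: Hard function).** Write $u_\pm=\max\{\pm u,0\}$, and define
$$\phi(u)=\int_{-\infty}^u(1-|v|)_+\,dv,\qquad\psi(z)=\phi(16z-11).$$
Both functions are nondecreasing with values in $[0,1]$. We have $\phi(0)=1/2$ and $\phi(1/2)=7/8$. Also, $\psi=\psi'=0$ on $(-\infty,5/8]$ and $\psi=1$ on $[3/4,\infty)$.

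For $x=(x_1,\dots,x_T)\in(\mathbb R^K)^T$, put $z_0=1$, $z_{T+1}=0$, and
$$z_j=\frac1K\sum_{l=1}^K\phi(\sqrt K\,x_{j,l}),\qquad F(x)=-\sum_{j=1}^T\psi(z_{j-1})\,z_j+\frac12\|x_-\|^2 .$$
The gradient in block $j$ is
$$\nabla_jF=-\lambda_j\nabla z_j-(x_j)_-,\qquad\lambda_j:=\psi(z_{j-1})+\psi'(z_j)z_{j+1}\in[0,17].\tag{8}$$

The *level* of a set of coordinates is the largest $j$ such that the set contains at least $K/4$ coordinates of block $j$. It is $0$ if there is no such $j$. The level of a point is the level of its support.

**Lemma B.1.**

1. *$F(0)-\inf F\le T$, and $F$ is $306$-smooth.*
2. *If $x_T=0$, then $\|\nabla F(x)\|^2\ge1/28$.*
3. *If $x$ has level $\ell<T$, then $\lambda_{\ell+1}\le1$, and $\lambda_j=0$ for $j\ge\ell+2$.*

*Proof.* (1) We have $F(0)\le0$ and $F\ge-T$. The vector $\nabla z_j$ has entries $\phi'(\sqrt Kx_{j,l})/\sqrt K$, so it has norm at most $1$ and is $1$-Lipschitz in $x_j$. Since $0\le\psi'\le16$ and $\psi'$ is $256$-Lipschitz, any two points $x,\tilde x$ satisfy
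$$|\lambda_j-\tilde\lambda_j|\le16|z_{j-1}-\tilde z_{j-1}|+256|z_j-\tilde z_j|+16|z_{j+1}-\tilde z_{j+1}|.$$
Hence $\|\lambda-\tilde\lambda\|\le288\|x-\tilde x\|$. By (8), the smoothness constant is at most $288+17+1$.

(2) Here $z_T=1/2$. Let $j$ be the first index with $z_j<3/4$. Then $\psi(z_{j-1})=1$, so $\lambda_j\ge1$. Since $\phi(1/2)=7/8$, at least $K/7$ of the numbers $u=\sqrt Kx_{j,l}$ are below $1/2$. Each of them satisfies $\phi'(u)+u_-\ge1/2$, so the corresponding partial derivative has magnitude at least $1/(2\sqrt K)$.

(3) For $j>\ell$ we have $z_j<1/2+1/8$, and so $\psi(z_j)=\psi'(z_j)=0$. ∎

Embed the $TK$ coordinates into $[d]$ by a uniformly random injection, and let $\mathcal B_1,\dots,\mathcal B_T$ be the ordered images of the blocks. Write $x_{\mathcal B}$ for the corresponding subvector of $x\in\mathbb R^d$. With $\gamma=\sqrt{84\varepsilon}$, define
$$f(x)=\frac{306\gamma^2}L\,F\Big(\frac{L}{306\gamma}\,x_{\mathcal B}\Big).$$
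This function is $L$-smooth, and $f(0)-\inf f\le25704\,\varepsilon T/L\le\Delta$. By Lemma B.1(2),
$$\|\nabla f(x)\|^2\ge3\varepsilon\quad\text{whenever }x\text{ vanishes on }\mathcal B_T.\tag{9}$$

**(Step 2: Stochastic oracle).** Let $p=\min\{1,84/\omega\}$, with $p=1$ if $\omega=0$. A sample $\xi$ consists of independent Bernoulli$(p)$ *masks* $\xi_{j,l}$.

At a point of level $\ell<T$, the oracle multiplies the $l$-th entry of the term $\lambda_{\ell+1}\nabla z_{\ell+1}$ in (8) by $\xi_{\ell+1,l}/p$. All other terms of $\nabla f$ are returned exactly. At level $T$ there is no noise. The oracle is unbiased, and by Lemma B.1(3) its variance is at most $\gamma^2(1-p)/p\le\sigma^2$.

Answers vanish outside the blocks, and they have the following property.

> **(O)** If the answer at $x$ is nonzero in a coordinate of $\mathcal B_j$ where $x$ is zero, then $x$ has level at least $j-1$. If the level equals $j-1$, the mask of that coordinate is $1$.

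**(Step 3: Windows and slots).** The level of a group is the level of the set of coordinates held by its workers. Let $t_k$ be the first time at which some group has level at least $k$. Thus $t_0=0$.

Every query answered by time $t_k$ started before $t_k$, so it had level at most $k-1$. By (O), (P1) and (P2),
$$\text{every coordinate held at a time }t\le t_k\text{ lies in }\mathcal B_1\cup\dots\cup\mathcal B_k.\tag{10}$$

Draw the masks in advance for every worker and every query number. Let $\mathcal F_k$ be generated by the seed, by $\mathcal B_1,\dots,\mathcal B_k$, and by all masks of these blocks. By (8) and (10), the answers received up to $t_k$ can be computed from this information. Hence $t_k$ and the run up to $t_k$ are $\mathcal F_k$-measurable.

Given $\mathcal F_k$, each later block is a uniform $K$-subset of a set of size $d-kK\ge d/2$. The masks of later blocks remain independent Bernoulli variables.

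Put $c=2^{-14}$ and $\theta=c\tau$. Fix $k\le T-J$ and condition on $\mathcal F_k$, with $t_k<\infty$. Divide the *window* $[t_k,t_k+\theta]$ into $M$ closed *slots* of equal length. The slot of a time is the first slot containing it. A query or transmission is *inside* an interval if it both starts and ends there.

**(Step 4: Concentration analysis).**

**Lemma B.2.** *With conditional probability at least $3/4$, the following statements hold for every group $S$ and every block $\mathcal B\in\{\mathcal B_{k+1},\dots,\mathcal B_{k+J}\}$.*

- **(E1)** *Transmissions into $U(S)$ inside the window carry fewer than $K/16$ distinct indices of $\mathcal B$.*
- **(E2)** *Transmissions out of $U(S)$ inside any one slot carry fewer than $K/(16M)$ distinct indices of $\mathcal B$.*
- **(E3)** *Fewer than $K/16$ coordinates of $\mathcal B$ have mask $1$ in some query of $S$ inside the window.*

*Proof.* Let $\mu\in\{1,M\}$, and let $X\subseteq[d]$ be $\mathcal F_k$-measurable with $|X|\le2cd/\mu$. For $y=\lceil K/(16\mu)\rceil$,
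$$\mathbb P(|X\cap\mathcal B|\ge y\mid\mathcal F_k)\le\binom Ky\Big(\frac{2|X|}d\Big)^y\le(64ec)^y\le2^{-K/(16M)}.\tag{11}$$

On each link, number from $1$ the indices whose transmission has not started before $t_k$. By (P3), these sequences are $\mathcal F_k$-measurable. On a link of bandwidth $b$, a transmission inside the window has number at most $b\theta$.

*For (E1).* The links into $U(S)$ have total bandwidth at most $d/\tau$. The relevant indices therefore lie in one $\mathcal F_k$-measurable set of size at most $cd$. Apply (11) with $\mu=1$.

*For (E2).* On a link of bandwidth $b$, the transmissions inside a slot occupy at most $g=\lfloor b\theta/M\rfloor$ consecutive numbers. There are none if $g=0$. Otherwise $b\theta<2Mg$, so they lie in an interval $(ig,(i+2)g]$ with $i\in\{0,\dots,2M-1\}$. When $M=1$, the choice $i=0$ suffices. In either case there are at most $M^2$ choices per link.

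Thus, whatever the waiting times, the indices leaving $U(S)$ inside a slot lie in one of at most $M^{2|E|}$ sets. These sets are $\mathcal F_k$-measurable and have size at most $2cd/M$. For a clocked algorithm, one such set per slot suffices. Apply (11) with $\mu=M$ to each of these at most $\Lambda$ sets.

*For (E3).* The queries of worker $i$ inside the window are among its next $\lfloor\theta/h_i\rfloor$ queries, whose numbers are $\mathcal F_k$-measurable. We claim that
$$\sum_{i\in S}\lfloor\theta/h_i\rfloor\le2c\omega .$$
Let $S'=\{i\in S:h_i\le\theta\}$. The claim is trivial if $S'$ is empty. Otherwise put $\nu=\sum_{i\in S'}1/h_i$. Since $H(S)\ge\tau$, we have $\tau\nu\le|S'|+\omega\le\theta\nu+\omega$. Hence $\theta\nu\le2c\omega$, which proves the claim.

So each of the $K$ positions has mask $1$ in one of these queries with probability at most $2c\omega p\le168c$, independently of the other positions. As in (11), statement (E3) fails with probability at most
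$$(16e\cdot168c)^{\lceil K/16\rceil}\le2^{-K/16}.$$

By the choice of $K$, the total failure probability is at most $nJ(\Lambda+2)\,2^{-K/(16M)}\le1/4$. ∎

**(Step 5: Recursive analysis).** Assume (E1)–(E3). For $j\ge1$, let $u_j(S)$ be the first time at which some group in the subtree of $S$ has level at least $k+j$. Put $u_0(S)=t_k$.

**Lemma B.3.** *Let $0\le j\le J$. If $u_j(S)\le\min\{t_{k+J},t_k+\theta\}$ and the slot of $u_j(S)$ is $s$, then*
$$r_{2M}(S)\ge j-s+1 .$$

*Proof.* We use induction on $j$. The case $j=0$ holds because ranks are nonnegative.

Let $j\ge1$ and $t=u_j(S)$. Ranks do not decrease towards the root, so after passing to a descendant we may assume that $S$ itself has level at least $k+j$ at time $t$. By (10), it then holds at least $K/4$ coordinates of $\mathcal B_{k+j'}$ for some $j'$ with $j\le j'\le J$.

Trace each such coordinate back through the events by which workers first obtained it. We get a chain of transmissions, possibly empty, preceded by an oracle answer at a point where the coordinate was zero. Call this query its *origin*. By (O), the origin has level at least $k+j'-1\ge k$, so it started no earlier than $t_k$. The origin and its chain are therefore inside $[t_k,t]$.

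By (E1), fewer than $K/16$ of the coordinates have their origin outside $U(S)$.

An origin in $U(S)$ started before $t$, so its level is at most $k+j-1$. It follows that $j'=j$, that the level is exactly $k+j-1$, and that the coordinate's mask is $1$. By (E3), fewer than $K/16$ of the coordinates have their origin in $S$.

Hence more than $K/8$ of the coordinates have their origin in sets $U(S')$, where $S'$ is a child of $S$. Call such children *contributing*. For each of them, $u_{j-1}(S')$ is at most the starting time of any origin in $U(S')$, so the induction hypothesis applies to $S'$. There are two cases.

- Some contributing child has $u_{j-1}(S')$ in a slot $s'\le s-1$. Then
$$r_{2M}(S)\ge r_{2M}(S')\ge j-s'\ge j-s+1 .$$
- Every contributing child has $u_{j-1}(S')$ in slot $s$. Then its origins and their chains are inside slot $s$, and each chain leaves $U(S')$. By (E2), each child accounts for fewer than $K/(16M)$ coordinates. There are thus at least $2M$ contributing children. Each has rank at least $j-s$, so $r_{2M}(S)\ge j-s+1$. ∎

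Suppose that $t_{k+J}\le t_k+\theta$. Applying Lemma B.3 at the root with $j=J$ gives $r_{2M}(\mathcal H)\ge J-M+1$, which contradicts the definition of $J$. Therefore
$$\mathbb P\big(t_k<\infty\text{ and }t_{k+J}\le t_k+\theta\big)\le\tfrac14.\tag{12}$$

**(Step 6: Conclusion).** Let $m=\lfloor(T-1)/J\rfloor$. Since $T>J$, we have $m\ge T/(2J)$. Apply (12) for $k=0,J,\dots,(m-1)J$. By Markov's inequality, with probability at least $1/2$, fewer than $m/2$ of these events occur. In that case
$$t_{T-1}\ge t_{mJ}>\frac{m\theta}2\ge\bar t:=2^{-16}\,\frac{\tau T}J .$$
By (10), no worker then holds a coordinate of $\mathcal B_T$ at time $\bar t$. Together with (9), this gives
$$\mathbb E\Big[\inf_{y\in G_{\bar t}}\|\nabla f(y)\|^2\Big]\ge\frac{3\varepsilon}2 .$$
The expectation includes the random injection, so the same bound holds for some fixed injection. Since $G_t\subseteq G_{\bar t}$ for $t\le\bar t$, that instance satisfies (2) for all such $t$. ∎

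### B.3 Proof of Theorem 1.4

We first check that the bottleneck tree is a $\tau$-hierarchy with $\tau=\tau_*/2$. Suppose that exactly $k-1$ Gomory–Hu edges have weight at most $d/\tau$. The groups are then $S_{k,1},\dots,S_{k,k}$, and $d/\bar w_k<\tau$. By (1),
$$H(S_{k,p})\ge\tau_*-d/\bar w_k>\tau\qquad\text{for all }p.$$
For a non-root group $S$, the set $U(S)$ is one side of an uncontracted Gomory–Hu edge, so its cut has bandwidth at most $d/\tau$. The cut of the root is empty.

*Part (i).* Apply Theorem 3.3 with $M=\kappa$. By the definition of $\kappa$, we have $r_{2\kappa}\le r_{\kappa+1}\le\kappa$, and hence $J\le2\kappa\le2\log n$. Using $\kappa\log\kappa\le\log n$ and $\kappa\le n\le|E|$,
$$K=O(\kappa\log n+|E|\,\kappa\log\kappa)=O(|E|\log n).$$
For clocked algorithms, $K=O(\kappa\log n)=O(\log^2n)$. If $c_1$ is large enough, the hypotheses give $T=\Omega(N)$ and $T>J$. Theorem 3.3 yields the bound $\Omega(\tau_*N/\kappa)$.

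*Part (ii).* Take $M=1$. Then $\Lambda=1$, $J\le1+\log n$ and $K=O(\log n)$. If $c_1$ is large enough, $T=\Omega(\min\{N,d/\log n\})$ and $T>J$. Theorem 3.3 gives the stated bound. ∎
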